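# Convergence Thresholds of a Dai-Liao Type Three-Term Conjugate Gradient Algorithm under Exact Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract:** The three-term conjugate gradient direction of Deng, Lv and Wan has a weight $\mu\|g_{k+1}\|^2$ in its denominators. We ask how large $\mu$ must be to guarantee $\liminf\|g_k\|=0$ under exact line searches, in all dimensions, for functions with a bounded level set and a Lipschitz gradient near it. The answer depends on which stationary point is taken. For the first one, the guarantee holds if and only if $\mu\ge1$. For positive steps that minimize over the whole search line, it holds if and only if $\mu\ge1/4$. For minimization over the search ray, it holds if $\mu\ge5/16$ and fails if $\mu\le3/10$. If the function is convex on every search line, it holds for all $\mu\ge0$. The case $\mu=0$ is the Polak-Ribière-Polyak method, which is shown to fail on a smooth function of five variables having only one stationary point on each search line.

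**Key words:** *three-term conjugate gradient method, Polak-Ribière-Polyak method, exact line search, global convergence, counterexample*

**Mathematics Subject Classification:** *90C26, 90C30, 65K05*

## 1 Introduction

On nonconvex problems, the behavior of a conjugate gradient method depends on both its conjugate parameter and its line search [8]. Powell [11] showed that the Polak-Ribière-Polyak (PRP) method can cycle even with exact steps. The usual remedies are to truncate the parameter at zero [6], or to use a line search that forces the steps to tend to zero [7].

Deng, Lv and Wan [4] proposed a Dai-Liao type three-term method whose denominator is the sum of a projected curvature term and a weight $\mu\|g_{k+1}\|^2$. They proved convergence for every $\mu>0$ under a modified Armijo rule, which is a remedy of the second kind, and they took $\mu=0.01$ in their tests. The size of $\mu$ plays no part in their theorem. Can the weight prevent cycling by itself, and how large must it then be?

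We study this question for exact line searches, under the assumptions of [4] and with no restriction on the dimension. Three familiar meanings of "exact" lead to three different answers. The threshold is $1$ for the first stationary point, and $1/4$ for positive steps that minimize over the whole line. For minimization over the ray, we settle all values of $\mu$ except $3/10<\mu<5/16$. We also show that no weight is needed if the objective is convex on the search lines. Thus PRP has no counterexample of the kind known for BFGS [3, 9].

Section 2 describes the method, the line searches and earlier work. Section 3 contains the convergence results, and Section 4 the counterexamples. Section 5 concludes the paper.

## 2 The Three-Term Method with Exact Steps

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable with gradient $g$. For iterates $x_{k+1}=x_k+\alpha_kd_k$, write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The directions of [4] are $d_0=-g_0$ and

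$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(y_k-s_k)}{D_k}d_k+\frac{g_{k+1}^Td_k}{D_k}(s_k-y_k),\tag{2.1}$$

where

$$D_k=|d_k^T\overline{y_k}|+\mu\|g_{k+1}\|^2,\qquad \overline{y_k}=\Big(I-\frac{g_{k+1}g_{k+1}^T}{\|g_{k+1}\|^2}\Big)y_k .$$

Let $\varphi_k(\alpha)=f(x_k+\alpha d_k)$, and let $\bar\alpha_k$ be its smallest positive stationary point. We call $\alpha_k>0$ *exact* if $\varphi_k'(\alpha_k)=0$ and $\varphi_k(\alpha_k)\le\varphi_k(\bar\alpha_k)$. We distinguish the following kinds of exact step.

- **(F)** $\alpha_k=\bar\alpha_k$, which is Curry's rule [1].
- **(R)** $\alpha_k$ minimizes $\varphi_k$ on the ray $[0,\infty)$.
- **(W)** $\alpha_k$ minimizes $\varphi_k$ on the whole of $\mathbb R$.
- **(U)** $\alpha_k$ is the only stationary point of $\varphi_k$ in $\mathbb R$.
- **(C)** $\varphi_k$ is convex on $\mathbb R$.

If the level set is bounded, (F) and (R) can always be carried out, whereas the other three are conditions on the run. In this case (U) implies (F), (R) and (W).

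Suppose that $g_k^Td_k=-\|g_k\|^2$ and $g_{k+1}^Td_k=0$. Then $g_{k+1}^Ts_k=0$ and $d_k^T\overline{y_k}=\|g_k\|^2$. By induction, exact steps give $g_k^Td_k=-\|g_k\|^2$ for all $k$ and reduce (2.1) to

$$d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad \beta_k=\frac{g_{k+1}^Ty_k}{\|g_k\|^2+\mu\|g_{k+1}\|^2}=\frac{r_k(r_k-c_k)}{1+\mu r_k^2}.\tag{2.2}$$

Here $r_k=\|g_{k+1}\|/\|g_k\|$, and $c_k$ is the cosine of the angle between $g_k$ and $g_{k+1}$. We allow $\mu=0$, which gives PRP. For every $\mu$, $\beta_k$ has the sign of the PRP parameter, so the theory for nonnegative parameters in [6] does not apply.

Polak and Ribière [10] proved convergence of PRP with exact steps for strongly convex functions. Powell [11] gave a $C^2$ function of three variables with bounded level sets on which it fails under (F). Recently, Diao [5] obtained a smooth example in the plane, using first local minimizers and unbounded level sets. For BFGS, failure is possible even with strictly convex line functions, as shown by Mascarenhas [9] and Dai [3]. We know of no earlier result deciding whether PRP can fail under (U) or under (C).

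Our examples borrow Powell's idea of iterates that approach a line segment geometrically. Prescribing the iterates first and interpolating the objective afterwards also follows [9, 11].

## 3 The Algorithm and its Convergence

### 3.1 Statement of the algorithm

**Algorithm 3.1** (The method of [4] with exact steps)**.**

**Step 1.** Choose $\mu\ge0$ and $x_0$. Put $d_0=-g_0$ and $k=0$.

**Step 2.** Stop if $g_k=0$. Otherwise choose an exact $\alpha_k$ and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 3.** Compute $d_{k+1}$ by (2.2), increase $k$ by one and go to Step 2.

### 3.2 Global convergence

We use the two assumptions of [4] throughout this section.

**Assumption 3.2.** The set $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded.

**Assumption 3.3.** The gradient $g$ has a Lipschitz constant $L$ on a neighborhood of $\Omega$.

Let $D$ be the diameter of $\Omega$, and let $\gamma=\max_\Omega\|g\|$. We say that a run *fails* if it is infinite and $\epsilon:=\inf_k\|g_k\|>0$. In a failing run, every product of consecutive $r_k$ lies in $[\epsilon/\gamma,\gamma/\epsilon]$.

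The first lemma is a standard consequence of Zoutendijk's argument [12]. For related product criteria, see [2].

**Lemma 3.4.** *If a run fails, then $\alpha_k\to0$, and there is $k_0$ such that, for every real $\nu$,*

$$\prod_{j=k_0}^k|\beta_j|r_j^{-\nu}\to\infty\qquad(k\to\infty).\tag{3.1}$$

*Proof.* For $0\le\alpha\le\bar\alpha_k$ we have $x_k+\alpha d_k\in\Omega$, so $\varphi_k'(\alpha)\le-\|g_k\|^2+L\alpha\|d_k\|^2$. Hence $\bar\alpha_k\ge\|g_k\|^2/(L\|d_k\|^2)$ and

$$f_k-f_{k+1}\ge\frac{\|g_k\|^4}{2L\|d_k\|^2}.$$

Therefore $\sum\|d_k\|^{-2}<\infty$ and $\alpha_k\le D/\|d_k\|\to0$. By orthogonality,

$$\beta_k^2=\frac{\|d_{k+1}\|^2}{\|d_k\|^2}\Big(1-\frac{\|g_{k+1}\|^2}{\|d_{k+1}\|^2}\Big).$$

For large $k_0$, the product of the last factors over $k\ge k_0$ has a positive limit. This proves (3.1) for $\nu=0$, and the bounds on products of $r_j$ give the general case. □

The next lemma is the reason why global minimization helps: it keeps successive gradients from forming a noticeably obtuse angle.

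**Lemma 3.5.** *Suppose that step $k-1$ satisfies (W), or that it satisfies (R) and $\beta_{k-1}\ge0$. Then $r_kc_k\ge-L\alpha_k$.*

*Proof.* Let $\psi(t)=f(x_{k+1}+tg_k)$. By (2.2),

$$x_{k+1}+\alpha_kg_k=x_{k-1}+(\alpha_{k-1}+\alpha_k\beta_{k-1})d_{k-1}.$$

This point belongs to the line or ray on which $x_k$ minimizes $f$. Hence $\psi(\alpha_k)\ge f_k\ge\psi(0)$.

There is nothing to prove unless $\psi'(0)=r_kc_k\|g_k\|^2$ is negative. In that case the minimum of $\psi$ on $[0,\alpha_k]$ is attained at an interior point $t$. Then $\psi'(t)=0$ and $x_{k+1}+tg_k\in\Omega$, so $-\psi'(0)\le Lt\|g_k\|^2$. □

**Lemma 3.6.** *A run in which all steps satisfy (C) cannot fail.*

*Proof.* Suppose that it fails. By (2.2), $\beta_k\ge-1/4$, so Lemma 3.4 gives infinitely many $k$ with $\beta_k>1$. Take a large such $k$. For $0<h\le1$, put

$$w(h)=x_{k+1}-hs_k,\qquad p(h)=x_{k+1}-\frac{h\alpha_k}{\beta_k}d_{k+1}=w(h)+\frac{h\alpha_k}{\beta_k}g_{k+1},$$

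$$I(h)=\frac{f(w(h))-f_{k+1}}{h\alpha_k},\qquad J(h)=\frac{f(p(h))-f_{k+1}}{h\alpha_k}.$$

Let $\Gamma=\|g_k\|^2-I(1)$. Convexity of $\varphi_k$ gives $w(h)\in\Omega$. Its tangents at $\alpha_k$ and at $0$ give

$$I(h)\ge0,\qquad \Gamma\ge0,\qquad I(h)\ge\|g_k\|^2-\Gamma/h.\tag{3.2}$$

Since $\alpha_k\to0$, the segment from $w(h)$ to $p(h)$ lies in the neighborhood of Assumption 3.3. With $\varepsilon_k=L\gamma^2\alpha_k$, we thus have

$$\big|J(h)-I(h)-g(w(h))^Tg_{k+1}/\beta_k\big|\le\varepsilon_k/2.$$

Convexity of $\varphi_{k+1}$ gives $J(h)\le J(1)$. Moreover,

$$g(w(h))^Tg_{k+1}\ge\|g_{k+1}\|^2-LD\gamma h,\qquad \frac{\|g_{k+1}\|^2-g_k^Tg_{k+1}}{\beta_k}\ge\|g_k\|^2 .$$

Combining these facts yields $I(h)+\Gamma\le LD\gamma h+\varepsilon_k$. Letting $h\to0$ shows that $\Gamma\le\varepsilon_k$. Now (3.2) implies

$$\epsilon^2\le LD\gamma h+\varepsilon_k(1+1/h).$$

Letting first $k\to\infty$ along the chosen indices and then $h\to0$, we obtain a contradiction. □

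We can now prove the convergence theorem.

**Theorem 3.7.** *Under Assumptions 3.2 and 3.3, Algorithm 3.1 either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$ in each of the following cases:*

*(a) $\mu\ge0$ and all steps satisfy (C);*

*(b) $\mu\ge1/4$ and all steps satisfy (W);*

*(c) $\mu\ge5/16$ and all steps satisfy (R);*

*(d) $\mu\ge1$, with arbitrary exact steps.*

*Proof.* Case (a) is Lemma 3.6. In the other cases we suppose that the run fails and contradict (3.1).

(b) Take $\nu=1$. Lemmas 3.4 and 3.5 give $\liminf c_k\ge0$, so

$$\frac{|\beta_k|}{r_k}\le q(r_k)+o(1),\qquad q(r)=\frac{\max\{r,1-r\}}{1+r^2/4}\le1 .$$

Choose an integer $m$ with $(3/2)^m>\gamma/\epsilon$. Any $m$ consecutive indices include one with $r_k\le3/2$, and there $q(r_k)\le\max\{24/25,\,1-\epsilon/\gamma\}<1$. The product of any $m$ sufficiently late consecutive factors in (3.1) is therefore less than one. So the products in (3.1) are bounded.

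(c) Take $\nu=5/6$, and put $q_k=|\beta_k|r_k^{-5/6}$. For all $r>0$,

$$r^{1/6}(1+r)\le\frac{(5+r)(1+r)}6\le\frac85\Big(1+\frac5{16}r^2\Big),$$

where the second inequality is $2r^2-6r+23/5\ge0$. Thus $q_k\le8/5$ for all $k$. If $\beta_k<0$, then $r_k<c_k\le1$, and

$$q_k\le\max_{0\le r\le1}r^{1/6}(1-r)=\tfrac67\,7^{-1/6}<\tfrac58 .$$

If $\beta_{k-1}\ge0$ and $\beta_k\ge0$, Lemma 3.5 gives

$$q_k\le\max_{r>0}\frac{r^{7/6}}{1+5r^2/16}+o(1)=\tfrac5{12}(4.48)^{7/12}+o(1).$$

The constant is less than one, because $4.48^7<36300<2.4^{12}$. Hence, for large $k$, $q_k>1$ forces $\beta_{k-1}<0$ and $q_{k-1}q_k<1$. These pairs of indices are disjoint, so the products in (3.1) are bounded.

(d) Take $\nu=1/2$. Since $1+r^2-\sqrt r(1+r)=(1-r^{1/2})(1-r^{3/2})\ge0$, each factor in (3.1) is at most one. □

## 4 Counterexamples

In this section $0\le\mu<1$. We first reduce the construction of a failing run to finitely many strict inequalities, and then solve them.

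### 4.1 From finite data to a smooth function

Let $P\ge3$, let $\xi_1,\dots,\xi_P$ be distinct real *nodes*, and let $G$ be a positive definite $P\times P$ matrix. Extend their indices periodically, and put

$$b_k=\frac{G_{k+1,k+1}-G_{k,k+1}}{G_{kk}+\mu G_{k+1,k+1}},\qquad u_1=1,\qquad u_{k+1}=b_ku_k.\tag{4.1}$$

We call these data a *cycle* if $b_1\cdots b_P>1$ and $(\xi_{k+1}-\xi_k)u_k>0$ for all integers $k$. For a cycle, let $\lambda=(b_1\cdots b_P)^{-1}$ and

$$\Phi_k(m)=\sum_{j>k}\frac{G_{jm}(\xi_m-\xi_j)}{u_j}.\tag{4.2}$$

The series converges geometrically, and $\Phi_{k+P}=\lambda\Phi_k$. We regard $\Phi_k(m)$ as a value at the node $\xi_m$.

**Definition 4.1.** A cycle has type F, R or U if the corresponding condition holds for every $k$.

- F: $\Phi_k$ strictly decreases along the nodes from $\xi_k$ to $\xi_{k+1}$.
- R: among the nodes on the closed half-line from $\xi_k$ through $\xi_{k+1}$, the only minimizer of $\Phi_k$ is $\xi_{k+1}$.
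- U: $\Phi_k$ strictly decreases along all the nodes towards $\xi_{k+1}$, from either side.

**Proposition 4.2.** *Suppose that there is a cycle of period $P$ and type X, where X is F, R or U. Then there are a coercive $f\in C^\infty(\mathbb R^{P+1})$ and a failing run of Algorithm 3.1 in which every step satisfies (X). Each step is the only one allowed by (X), and $\varphi_k''(\alpha_k)>0$.*

*Proof.* The hypotheses are open conditions on $G$. After perturbing the entries $G_{k,k+1}$, we may assume that $2\mu b_k\ne1$ for all $k$.

*Step 1: the iterates.* Let $e\in\mathbb R^{P+1}$ be a unit vector, and call $\mathbb Re$ the axis. Let $a_1,\dots,a_P$ be a basis of $e^\perp$ with Gram matrix $G$, extended periodically. Define

$$v_k=\sum_{j>k}\frac{a_j}{u_j},\qquad \ell_k(\xi)=\sum_{j>k}\frac{\xi-\xi_j}{u_j}a_j,\qquad z_k=\ell_k(\xi_k)=\ell_{k-1}(\xi_k).$$

Inspection of the coefficient of $a_{k+1}$ shows that

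$$z_k\neq0,\qquad z_k\ne\ell_i(\xi_k)\quad(i>k).\tag{4.3}$$

For small $\tau$, put

$$X_k(\xi,\tau)=\xi e+\tau\ell_k(\xi),\qquad p_k=e+\tau v_k,\qquad x_k(\tau)=\xi_ke+\tau z_k.$$

The line $\mathcal L_k=X_k(\mathbb R,\tau)$ has direction $p_k$ and contains $x_k$ and $x_{k+1}$. Set

$$\eta_k=\frac{\tau a_k^Tv_{k-1}}{\|p_{k-1}\|^2},\qquad \hat a_k=a_k-\eta_kp_{k-1},\qquad \kappa_k=1-\frac{\tau\eta_k}{u_k}.$$

Then $\hat a_k\perp p_{k-1}$ and $p_k=\kappa_kp_{k-1}-\tau\hat a_k/u_k$. Consider the equation

$$\kappa_kb_{k-1}\big(\|\hat a_{k-1}\|^2+\mu\rho^2\|\hat a_k\|^2\big)=\rho\|\hat a_k\|^2-\hat a_k^T\hat a_{k-1}.\tag{4.4}$$

At $\tau=0$ it has the root $\rho=1$, which is simple because $2\mu b_{k-1}\ne1$. Let $\rho_k(\tau)$ be its analytic continuation.

Replacing $k$ by $k+P$ in (4.4) amounts to replacing $\tau$ by $\lambda\tau$. Hence the products $\nu_k=\prod_{j>k}\rho_j^{-1}$, $k\ge0$, converge uniformly on a common complex disc about $0$. They are analytic, and $\nu_k(0)=1$. Define

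$$g_k(\tau)=\nu_k\hat a_k,\qquad d_k=\nu_ku_kp_k/\tau .$$

For small $\tau>0$ we have $g_{k+1}\perp d_k$ and $g_k^Td_k=-\|g_k\|^2$. Also

$$d_k=-g_k+\rho_k\kappa_kb_{k-1}d_{k-1}\qquad(k\ge1),$$

which is (2.2) by (4.4). The step $x_{k+1}-x_k=(\xi_{k+1}-\xi_k)p_k$ is a positive multiple of $d_k$. Finally,

$$X_{k+P}(\xi,\tau)=X_k(\xi,\lambda\tau),\qquad g_{k+P}(\tau)=g_k(\lambda\tau),\tag{4.5}$$

so the gradients stay away from zero.

*Step 2: the function.* Fix $Y>2+\max|\xi_m|$. Choose smooth functions $\phi_k$ on $\mathbb R$, with $\phi_{k+P}=\lambda\phi_k$, such that

$$\phi_k(\xi_m)=\Phi_k(m),\qquad \phi_k'(\xi_k)=-G_{kk}/u_k,\qquad \phi_k'(\xi_{k+1})=0<\phi_k''(\xi_{k+1}),$$

and $\xi\phi_k'(\xi)>0$ for $|\xi|\ge Y-1$. The prescribed slope at $\xi_k$ descends towards $\xi_{k+1}$. By Definition 4.1, we can therefore also require:

- for type F, that $\phi_k'$ has no zero strictly between $\xi_k$ and $\xi_{k+1}$;
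- for type R, that $\xi_{k+1}$ is the only minimizer of $\phi_k$ on the half-line;
- for type U, that $\xi_{k+1}$ is the only zero of $\phi_k'$.

Define $a(\xi)\in e^\perp$ by

$$a_j^Ta(\xi)=u_j\,\frac{\phi_{j-1}(\xi)-\phi_j(\xi)}{\xi-\xi_j}.$$

The right side is periodic in $j$, and it is smooth because $\Phi_{j-1}(j)=\Phi_j(j)$. Its value at $\xi_m$ is $G_{jm}$, also for $m=j$. Hence $a(\xi_m)=a_m$, and telescoping gives $a(\xi)^T\ell_k(\xi)=\phi_k(\xi)$.

Let $f^0(x)=a(e^Tx)^Tx$ and $w_k(s)=g_k(s)-\nabla f^0(x_k(s))$ for $0\le k<P$. Then $w_k(0)=0$ and

$$e^Tw_k'(0)=-a_k^Tv_{k-1}-a'(\xi_k)^Tz_k=-\phi_{k-1}'(\xi_k)=0.$$

For $x$ near $\xi_ke$, write $\pi=z_k^Tx/\|z_k\|^2$ and put

$$h_k(x)=\int_0^\pi w_k(s)^Tz_k\,ds+w_k(\pi)^T(x-x_k(\pi)).$$

Its gradient is

$$\nabla h_k(x)=w_k(\pi)+\big[w_k'(\pi)^T(x-x_k(\pi))\big]z_k/\|z_k\|^2 .$$

Thus $\nabla h_k(x_k(s))=w_k(s)$, while $h_k$ and $\nabla h_k$ vanish on the axis.

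Add the $h_k$ to $f^0$, using cutoffs that equal one near $\xi_ke$ and have small disjoint supports. Multiply the sum by a compactly supported cutoff equal to one for $\|x\|\le Y+2$, and call the result $f^1$. Put

$$f(x)=f^1(x)+\chi(\|x\|^2),$$

where $\chi$ is smooth and convex, zero on $(-\infty,Y^2]$ and positive elsewhere. Then $f$ is coercive, and $\nabla f(x_k(\tau))=g_k(\tau)$ for small $\tau$.

We now check the line searches for $0\le k<P$. As $\tau\to0$,

$$f^1(X_k(\cdot,\tau))/\tau\to\phi_k\quad\text{in }C^2[-Y-1,Y+1],$$

and $\partial_\xi f^1(X_k)=O(\tau)$ uniformly on $\mathbb R$. For small $\tau$, the term $\chi(\|X_k\|^2)$ vanishes for $|\xi|\le Y-1$. Elsewhere its derivative is zero or has the sign of $\xi$, and for $|\xi|\ge Y+1$ this derivative is bounded away from zero uniformly in $\tau$. So $\partial_\xi f(X_k)$ has the sign of $\xi$ for $|\xi|\ge Y-1$.

At $\xi_{k+1}$, the derivative of $f(X_k)$ is exactly zero, because $g_{k+1}\perp p_k$. The second derivative is positive on a fixed neighborhood of that point. On the rest of $[1-Y,Y-1]$, the strict inequalities imposed on $\phi_k$ persist by compactness. Thus these $P$ steps have the required properties for all small $\tau>0$. By (4.5), so do all steps $k\ge0$.

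*Step 3: the starting point.* The run must begin with a steepest descent step. Fix a small $\tau>0$ and $\vartheta\in(\mu,1)$. The union $Z$ of the axis and the lines $\mathcal L_k$, $k\ge1$, is closed, and $x_0\notin Z$ by (4.3). We add finitely many iterates backwards.

Let $k\le0$. Suppose that $g_k,d_k,g_{k+1}$ are independent, and that $x_k$ lies on no line obtained so far, the axis included, except $\mathcal L_k$. This holds for $k=0$ when $\tau$ is small.

We may rotate the component of $g_k$ orthogonal to $d_k$ and $g_{k+1}$, since this preserves $\|g_k\|$, $g_k^Td_k$ and $g_k^Tg_{k+1}$. Then $g_k$ ranges over a sphere of dimension $P-2\ge1$. The line

$$\mathcal L_{k-1}=x_k+\mathbb R(d_k+g_k)$$

can meet a given line avoiding $x_k$ only if $d_k+g_k$ lies in a certain two-dimensional subspace. As $d_k^T(d_k+g_k)$ is a nonzero constant on the sphere, this excludes at most two of its points. There are countably many lines, so we can choose $g_k$ such that $\mathcal L_{k-1}$ meets only $\mathcal L_k$, and only at $x_k$.

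Let $\sigma_k=\|d_k+g_k\|/\|g_k\|>0$. We solve

$$\sigma_k=\frac{rt+\vartheta\sigma}{1+\mu r^2},\qquad t=\sqrt{1+\sigma^2},$$

as follows. If $\sigma_k>1/(1+\mu)$, take $r=1$, which gives $0<\sigma\le\frac{1+\mu}{1+\vartheta}\sigma_k$. Otherwise take $\sigma=0$ and a suitable $r\in(0,1]$.

Put $d_{k-1}=t(d_k+g_k)/(r\sigma_k)$, which is orthogonal to $g_k$, and $x_{k-1}=x_k-d_{k-1}$. Choose $g_{k-1}$ of length $\|g_k\|/r$, with cosine $-\vartheta\sigma/t$ with $g_k$ and cosine $-1/t$ with $d_{k-1}$. This is possible because the squares of these cosines sum to at most one. If $\sigma>0$ the sum is less than one, so the three vectors are independent. Substitution verifies (2.2), $g_{k-1}^Td_{k-1}=-\|g_{k-1}\|^2$ and $\sigma_{k-1}=\sigma$. After finitely many stages $\sigma=0$, that is, $d_{k-1}=-g_{k-1}$, and we stop.

On the new lines, prescribe successively

$$\varphi_k(\alpha)=f_{k+1}+\tfrac12\|g_k\|^2(\alpha-1)^2,\qquad f_k=\varphi_k(0).$$

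We need a smooth function with these values, with the old values on $\mathcal L_k$ for $k\ge0$, and with the chosen gradients at all iterates. Off the new lines, the old $f$ is a local solution. A point on a new line has a neighborhood that meets only the one or two lines through it. The prescribed values and derivatives are compatible there. In affine coordinates adapted to these lines, the sum of their functions and a suitable affine function is a local solution.

A partition of unity joins the local solutions. It preserves the gradients at the iterates, because the local values agree there. It also preserves coercivity: by shrinking the neighborhoods, we can keep all local solutions above one continuous coercive function. Renumbering the iterates completes the proof. □

### 4.2 Cycles made of two blocks

Let $N\ge2$, let $H$ be a positive definite $N\times N$ matrix, and let $\zeta_1,\dots,\zeta_N$ be distinct reals. Define $b_1,\dots,b_{N-1}$ and $u_1,\dots,u_N$ by (4.1) with $H$ in place of $G$, and put

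$$b_0=\frac{H_{11}}{H_{NN}+\mu H_{11}},\qquad M_{km}=H_{km}(\zeta_m-\zeta_k).$$

These data form a *block* if:

- the $u_k$ are nonzero and change sign exactly once;
- $(\zeta_{k+1}-\zeta_k)u_k>0$ for $k<N$;
- $\omega:=1/(b_0|u_N|)<1$.

A *table* for a block is an array $A_k(m)$, $0\le k\le N$, $1\le m\le N$, satisfying

$$A_{k-1}(m)-A_k(m)=M_{km}/u_k\qquad(1\le k\le N).\tag{4.6}$$

For each $m$, one of its entries can be chosen freely.

**Lemma 4.3.** *A block yields a cycle of period $2N$ of the following types.*

*(i) Type F, if $\zeta_1<\dots<\zeta_N$ and*

$$S(m):=\sum_{j=m+1}^N\frac{M_{j,m+1}-M_{jm}}{u_j}<0\qquad(1\le m<N).$$

*(ii) Type U, if in addition, for each $k<N$, $M_{km}$ is nondecreasing in $m$ and $M_{k,k+1}>0$.*

*(iii) Type R, if some table has $A_0(m)>A_0(1)$ for $m>1$, and $A_k(m)>A_k(k+1)$ whenever $1\le k<N$, $m\ne k+1$ and $\zeta_m$ lies on the closed half-line from $\zeta_k$ through $\zeta_{k+1}$.*

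*Proof.* Take a table $A$ and a symmetric matrix $K$ with

$$\sum_{j=1}^N\frac{K_{jm}}{u_j}=\omega A_0(m)-\frac{A_N(m)}\omega\qquad(1\le m\le N).\tag{4.7}$$

Put $B_k(m)=A_N(m)/\omega+\sum_{j\le k}K_{jm}/u_j$. For large $t$, define

$$\xi_m=t+\zeta_m=-\xi_{m+N},\qquad G=\begin{pmatrix}H&K/(2t)\\K/(2t)&H\end{pmatrix}.$$

These data form a cycle, with $u_{k+N}=-u_k/\sqrt\lambda$ and $\sqrt\lambda\to\omega$ as $t\to\infty$. Moreover, $\Phi_{k+N}(m+N)=\sqrt\lambda\,\Phi_k(m)$, so only the rows $1\le k\le N$ need to be checked.

We claim that, for $0\le k\le N$ and $1\le m\le N$,

$$\Phi_k(m)\to A_k(m),\qquad \Phi_k(m+N)\to B_k(m).$$

Indeed, the limits exist by (4.2). Like $A$ and $B$, they satisfy (4.6) and

$$B_k(m)-B_{k-1}(m)=K_{km}/u_k,\qquad A_N=\omega B_0,\qquad B_N=\omega A_0.$$

This linear system has only one solution, since $\omega^2\ne1$. It therefore suffices to verify the strict inequalities of Definition 4.1 with the values $A_k$ on the positive nodes and $B_k$ on the negative nodes.

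Once a table is chosen, we add a large constant to all its entries, so that

$$\max B_N<\min A\le\max A<\min B_0.\tag{4.8}$$

Let $K^0$ be the symmetric solution of (4.7) with $K^0_{jm}=0$ for $j,m<N$. By (4.8), $K^0_{mN}=u_N(B_N(m)-B_0(m))>0$ for $m<N$.

(i) Put $\Delta_k(m)=A_k(m+1)-A_k(m)$. Then $\Delta_m(m)=\Delta_N(m)+S(m)$. Choose the table with $0<\Delta_N(m)<-S(m)$, and take $K=K^0$. Each row $1\le k<N$ decreases from $\xi_k$ to $\xi_{k+1}$. Row $N$ decreases along $\xi_N,\dots,\xi_1$, and by (4.8) it drops again at the next node $\xi_{N+1}=-\xi_1$.

(ii) Now $\Delta_k(m)$ is nonincreasing in $k$ for $0\le k<N$, with a strict decrease from $k=m-1$ to $k=m$. In (i), take $\Delta_N(m)$ so close to $-S(m)$ that $\Delta_m(m)<0<\Delta_{m-1}(m)$. Then each $A_k$ with $k<N$ strictly decreases up to $m=k+1$ and strictly increases afterwards.

For $1\le k<N$ we have $B_k(m)=A_N(m)/\omega$ if $m<N$, and $B_k(N)>A_N(N)/\omega$. So $B_k$ exceeds $A_k$ and increases as the node moves to the left. In row $N$, the values $B_N=\omega A_0$ increase to the left of $\xi_{N+1}$. Together with (i), this gives type U.

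(iii) Choose a positive vector $y$ with $\sum_jy_j/u_j=0$. Since the $u_j$ change sign once, the partial sums of length $1\le k<N$ are positive. The matrix $K=K^0+syy^T$ satisfies (4.7), and for large $s$ it gives $\min B_k>\max A$ for $1\le k<N$. These rows are then of type R by hypothesis. So is row $N$, by (4.8) and $B_N=\omega A_0$. □

### 4.3 Failure for small weights

**Theorem 4.4.** *In each of the following cases there are $n$, a coercive $f\in C^\infty(\mathbb R^n)$ and a run of Algorithm 3.1 with $\inf_k\|g_k\|>0$:*

*(a) $0\le\mu<1/4$ and all steps satisfy (U). If $\mu\le1/20$, one can take $n=5$.*

*(b) $0\le\mu\le3/10$ and all steps satisfy (R). One can take $n=11$.*

*(c) $0\le\mu<1$ and all steps satisfy (F).*

*These functions satisfy Assumptions 3.2 and 3.3, and the stated rule determines each step uniquely.*

*Proof.* A smooth coercive function satisfies both assumptions. By Proposition 4.2, it remains to give blocks as in Lemma 4.3.

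(a) Let $H^0$ have diagonal $(4,4^2,\dots,4^{N-1},1)$, and let its only other nonzero entries be $H^0_{N-1,N}=H^0_{N,N-1}=h=2^{N-2}$. It is positive definite, and

$$b_0=\dots=b_{N-2}=\frac4{1+4\mu}>2,\qquad b_{N-1}=-\frac{2^{N-2}-1}{4^{N-1}+\mu}.$$

Fix $N$ so large that $\omega<1$. If $\mu\le1/20$, we may instead take $N=2$, $h=3$ and

$$H^0=\begin{pmatrix}16&3\\3&1\end{pmatrix},\qquad \frac1\omega=\frac{32}{(1+16\mu)(16+\mu)}>1 .$$

For small $\eta>0$, put $\zeta_k=k$ for $k<N$ and $\zeta_N=N-1+\eta/h$. Define an antisymmetric matrix $M$ by

$$M_{km}=\eta^2\operatorname{sign}(m-k)\quad(k,m<N),\qquad M_{kN}=\eta(N-k).$$

Let $H$ have the diagonal of $H^0$ and the off-diagonal entries $M_{km}/(\zeta_m-\zeta_k)$. Then $H\to H^0$ as $\eta\to0$, so we have a block for small $\eta$. The rows $k<N$ of $M$ are nondecreasing with $M_{k,k+1}>0$, and

$$S(m)=\eta/u_N+O(\eta^2)<0 .$$

Lemma 4.3(ii) applies.

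(b) Let $N=5$, and start from the Gram matrix $H^0$ of

$$(10,0),\quad(0,20),\quad(40,0),\quad(4,0),\quad(-5,0).$$

For this matrix,

$$b_0=b_1=b_2=b:=\frac4{1+4\mu},\qquad b_3=-\frac9{100+\mu},\qquad b_4=\frac{45}{16+25\mu}.$$

Thus $u_1,u_2,u_3>0>u_4,u_5$. For $\mu\le3/10$,

$$\frac1\omega=\frac{25920}{(1+4\mu)^3(100+\mu)(16+25\mu)}>\frac{25920}{25100}>1,$$

$$Q:=-\sum_{j=1}^4\frac{H^0_{j5}}{u_j}=50-\frac{200+20\mu}{9b^2}>0 .$$

Replace $H^0$ by the positive definite matrix $H=H^0+\delta(I+\mathbf 1\mathbf 1^T)$, and recompute $u_j$, $\omega$ and $Q$. For small $\delta>0$ the signs persist, $\omega<1$, and $H_{jm}>0$ for $j,m\le4$.

Put $\zeta_m=\eta m$ for $m\le4$ and $\zeta_5=-1$. This gives a block. Choose the table with

$$A_m(m)=-\eta^2m\quad(m\le4),\qquad A_5(5)=-Q/2 .$$

Since $A_{m-1}(m)=A_m(m)$, equation (4.6) gives the following for small $\eta>0$:

- $A_k(k)>A_k(k+1)$ for $k=1,2,3$;
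- for $k+1<m\le4$, $A_k(m)=-\eta^2m+\eta\sum_{k<j<m}H_{jm}(m-j)/u_j>0>A_k(k+1)$;
- $A_0(5)=Q/2+O(\eta)>A_0(1)$;
- for $m\le4$, $A_4(m)=O(\eta)$, which exceeds $A_4(5)=-Q/2$.

The node $\zeta_5$ is not on the half-lines of rows $1,2,3$. Hence these are all the inequalities required by Lemma 4.3(iii).

(c) Choose $\varepsilon>0$ so small that $b=(2-2\varepsilon^2)/(1+\mu)$ satisfies $(1-2\varepsilon^2)b>1$. Let $H^0$ be the Gram matrix of

$$\big((-1)^j\sqrt{1-\varepsilon^2},\,\varepsilon\big)\quad(1\le j<N),\qquad(0,\varepsilon/2).$$

Then $b_1=\dots=b_{N-2}=b>1$, while $b_0>0$ and $b_{N-1}<0$ do not depend on $N$. Fix $N$ with $\omega<1$.

For $m<N$, the sum $Q_m=\sum_{j>m}H^0_{jm}/u_j$ is negative. Indeed, its terms with $j<N$ alternate in sign, beginning with a negative one, and each positive term is outweighed by its predecessor. The term $j=N$ is also negative.

These strict inequalities persist for $H=H^0+\delta I$ with small $\delta>0$, and we recompute $Q_m$ for $H$. Put $\zeta_m=-\eta^m$. For small $\eta>0$,

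$$S(m)=\eta^m\big(Q_m+O(\eta)\big)<0,$$

and Lemma 4.3(i) applies. □

Table 1 collects Theorems 3.7 and 4.4.

*Table 1: The guarantee $\liminf\|g_k\|=0$ under Assumptions 3.2 and 3.3, over all dimensions*

| Exact steps | Holds for | Fails for |
|---|---|---|
| convex line functions (C) | $\mu\ge0$ | no $\mu\ge0$ |
| unique stationary point (U) or whole-line minimizer (W) | $\mu\ge1/4$ | $0\le\mu<1/4$ |
| ray minimizer (R) | $\mu\ge5/16$ | $0\le\mu\le3/10$ |
| first stationary point (F) or arbitrary exact steps | $\mu\ge1$ | $0\le\mu<1$ |

## 5 Conclusions

Under Assumptions 3.2 and 3.3, a sufficiently large weight in the direction of Deng, Lv and Wan gives global convergence with exact steps, without truncation or restarts. Over all dimensions, the least sufficient weight is $1$ for first stationary points and $1/4$ for positive steps that minimize over the whole line. The value $\mu=0.01$ of [4] admits a five-dimensional failure in which all the exact line searches agree. This does not conflict with the theorem of [4], which uses a different line search.

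For PRP with exact steps and the same assumptions, convexity on the search lines suffices for convergence, whereas a unique stationary point on each search line does not.

We have not settled ray minimization for $3/10<\mu<5/16$. The dimensions in Theorem 4.4(a) and (c) grow as $\mu$ approaches the threshold, so the thresholds in a fixed dimension are also left undetermined.
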